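\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}
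\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Sharp rates and thresholds for local sum-of-norms clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the localized sum-of-norms clustering method of Dunlap and Mourrat, for $N$ points sampled from disjoint connected Lipschitz domains. With a fusion parameter independent of $N$, the method recovers the clusters exactly, and its mean-square error has the optimal order $1/N$. In dimension $d\ge2$, the localization length can be as small as a constant times $N^{-1/d}$, which is below the connectivity radius of the sample, and it cannot be of smaller order. For larger localization lengths, we identify the exact critical value of the fusion parameter. We also prove an error bound for clusters that touch.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and informal description of the results}

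Given datapoints $x_1,\ldots,x_N\in\R^d$, sum-of-norms clustering \cite{PDSD05,HVBJ11,LOL11} computes the minimizer of
\begin{equation}\label{eq:discrete}
(y_1,\ldots,y_N)\mapsto\frac1N\sum_{n=1}^N|y_n-x_n|^2+\frac{\la}{N^2}\sum_{m,n=1}^N w(x_m-x_n)|y_m-y_n|
\end{equation}
and groups $x_m$ with $x_n$ when $y_m=y_n$. With a constant weight $w$, the method finds well-separated clusters \cite{ZXLY14,PDJB17}, but it cannot tell two nearby balls apart \cite{DM24}. Dunlap and Mourrat \cite{DM22} overcame this limitation by using the localized weight
\begin{equation}\label{eq:w}
w(z):=\ga^{d+1}\e^{-\ga|z|}.
\end{equation}
They consider independent samples from a positive Lipschitz density on finitely many Lipschitz domains, which have disjoint closures and are star-shaped in a quantitative sense. Their main result \cite[Theorem~1.2]{DM22} is that, if $\la$ exceeds a constant independent of $N$, then the mean-square distance between the $y_n$ and the centroids of the corresponding domains is at most
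\begin{equation}\label{eq:DM}
C\left(\ga N^{-1/\max(d,2)}(\log N)^{1/d'}+(1+\la)\ga^{-1/3}\right).
\end{equation}
Here $d'=\infty$, $4/3$ or $d$ according as $d=1$, $d=2$ or $d\ge3$. For $d\ge2$, the best choice of $\ga$ gives $N^{-1/(4d)}$, up to logarithms. They leave open whether this is sharp, and suggest that star-shapedness is not essential.

We settle both questions, and describe the range of parameters in which the method works. For $d\ge2$ and fixed $\la$, our results are as follows. No star-shapedness is assumed.
\begin{itemize}
\item If $\la$ is large and $\log N\ll\ga\le N^{1/d}$, then the clusters are recovered exactly with high probability, and the mean-square error is asymptotic to an explicit constant times $1/N$. No choice of parameters gives a smaller order.
\item If $\log N\ll\ga\ll N^{1/d}$ and the density is uniformly continuous, then there is a sharp threshold $\la_*$, given by a variational formula. The conclusions above hold for every $\la>\la_*$. For $\la<\la_*$, the error does not even tend to zero.
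\item If $\ga\gg N^{1/d}$, then the method fails for every fixed $\la$.
\item For two unit balls, the error can be made $O(N^{-(d-1)/(2d)})$ however small the gap between them is, and even if they are tangent.
\end{itemize}

Several other works give guarantees for non-constant weights. The exact recovery theorem of Xu, Xia and Ji \cite{XXJ18} requires the distances between clusters to exceed their diameters. The criterion of Sun, Toh and Yuan \cite{STY21} involves the weight of every pair of points in a cluster, and most of these weights are exponentially small under \eqref{eq:w}. Rosen and Xu \cite{RX26} treat general connected weight graphs. They bound the mean-square error by $O(N^{-1}\log N)$ plus a between-cluster term, provided that the fusion parameter exceeds a data-dependent quantity built from the pseudoinverse of the incidence matrix. We know of no estimate of that quantity for the weights \eqref{eq:w}. Finding how large $\la$ must be is the main difficulty in the present paper.

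The second term of \eqref{eq:discrete} is a graph total variation. Continuum limits and functional inequalities for such quantities are proved in \cite{GS16,MP20,MvG26}, for interaction lengths at least of the order of the connectivity radius $(N^{-1}\log N)^{1/d}$. Related energies at the scale $N^{-1/d}$ are homogenized by percolation methods in \cite{BP20,BC22}, with notions of convergence that disregard exceptional parts of the sample. For exact recovery, no datapoint can be disregarded.

\subsection{Precise statements and proof strategy}

\begin{defn}\label{def:adm}
A probability measure $\mu$ on $\R^d$ is \emph{admissible}, with \emph{clusters} $U_1,\ldots,U_L$, if these are pairwise disjoint, bounded, connected open sets with Lipschitz boundaries, and $\mu$ has a density $\rho$ that vanishes outside their union and satisfies $0<\rho_-\le\rho\le\rho_+<\infty$ on it. We say that $\mu$ is \emph{$\Delta$-separated}, for $\Delta\in(0,\infty)$, if distinct clusters are at distance at least $\Delta$.
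\end{defn}

Let $N\ge3$, let $X_1,\ldots,X_N$ be independent with law $\mu$, and let $\mu_N$ be their empirical measure. For $\la,\ga>0$ and $w$ as in \eqref{eq:w}, we set
\[
T(u):=\iint w(x-y)|u(x)-u(y)|\,\dif\mu_N(x)\,\dif\mu_N(y),\qquad
J(u):=\int|u(x)-x|^2\,\dif\mu_N(x)+\la T(u).
\]
The unique minimizer of $J$ among $\R^d$-valued functions on the dataset is denoted by $u_N$. It is the function $u_{\mu_N,\la,\ga}$ of \cite{DM22}. We write $\bar x_\ell$ and $\bar X_\ell$ for the centroids of $U_\ell$ under $\mu$ and $\mu_N$ respectively, with $\bar X_\ell:=\bar x_\ell$ if $\mu_N(U_\ell)=0$, and define
\[
\Err_N:=\sum_{\ell=1}^L\int_{U_\ell}|u_N-\bar x_\ell|^2\,\dif\mu_N,\qquad
\sigma_\ell^2:=\frac1{\mu(U_\ell)}\int_{U_\ell}|x-\bar x_\ell|^2\,\dif\mu,\qquad
\sigma^2:=\sum_{\ell=1}^L\mu(U_\ell)\sigma_\ell^2.
\]
Thus \eqref{eq:DM} is a bound on $\E[\Err_N]$. We say that $u_N$ is \emph{fused} if it is constant on the datapoints of each cluster. \emph{Exact recovery} means that, in addition, it takes different values on different clusters.

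The critical scale for $\ga$ is
\[
\Gamma_N:=N^{1/d}\quad\text{if }d\ge2,\qquad \Gamma_N:=N/\log N\quad\text{if }d=1.
\]
The critical value of $\la$ is
\begin{equation}\label{eq:lastar}
\la_*:=\max_{\ell}\ \sup_V\ \frac{2\int_{U_\ell}(x-\bar x_\ell)\cdot V(x)\,\dif\mu(x)}{\int_{U_\ell}\Phi(DV(x))\rho(x)^2\,\dif x},
\qquad\text{where}\quad \Phi(A):=\int_{\R^d}\e^{-|z|}|Az|\,\dif z,
\end{equation}
and the supremum is over smooth $V:\R^d\to\R^d$ that are not constant on $U_\ell$. The function $\Phi$ is a norm on $d\times d$ matrices, so $\la_*<\infty$ by the Poincar\'e inequality. The choice $V(x)=x$ shows that $\la_*>0$.

\begin{thm}\label{thm:main}
Let $\mu$ be admissible and $\Delta$-separated. Let $(\la_0,\kappa)$ be as in one of the following two cases.
\begin{itemize}
\item[(A)] The number $\kappa>0$ is arbitrary, and $\la_0=C_0\e^{C_0\kappa}$, where $C_0$ is a sufficiently large constant depending only on $\mu$.
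\item[(B)] The density is uniformly continuous on each cluster, $\la_0>\la_*$ is arbitrary, and $\kappa>0$ is sufficiently small, depending only on $\mu$ and $\la_0$.
\end{itemize}
Then there exist $c>0$ and $C<\infty$ such that, for all $N\ge3$, $\la\ge\la_0$ and $1\le\ga\le\kappa\Gamma_N$,
\begin{equation}\label{eq:main}
\E[\Err_N]\le C\left(\frac1N+\la^2\ga^{2d+2}\e^{-2\ga\Delta}\right).
\end{equation}
If also $\ga\ge C$, then outside an event of probability at most
\begin{equation}\label{eq:p}
p_{N,\ga}:=\begin{cases}C\exp\left(-cN(\ga^{-1}\log\ga)^d\right)&\text{if }d\ge2,\\ CN^{-2}&\text{if }d=1,\end{cases}
\end{equation}
the minimizer $u_N$ is fused, and its value on each $U_\ell$ is within $\la\ga^{d+1}\e^{-\ga\Delta}$ of $\bar X_\ell$.
\end{thm}

Case (A) with $\kappa=1$ implies \eqref{eq:DM}, under weaker hypotheses. Indeed, $\Err_N$ is bounded, $\ga^{d+1}\e^{-\ga\Delta}\le C\ga^{-1/3}$, and \eqref{eq:DM} is trivial when $\ga>\Gamma_N$.

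\begin{cor}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, fix $\la\ge\la_0$, and let $N\to\infty$ with $2\Delta^{-1}\log N\le\ga\le\kappa\Gamma_N$. Then the probability of exact recovery tends to $1$, and
\[
N\,\E[\Err_N]\longrightarrow\sigma_1^2+\cdots+\sigma_L^2.
\]
\end{cor}

This limit is what one would obtain by averaging the data in each cluster with the true labels known. The centroids need not be distinct, so the corollary applies to concentric annuli.

The next theorem shows that the rate $1/N$, the scale $\Gamma_N$, the threshold $\la_*$ and, for $d\ge2$, the order of the exponent in \eqref{eq:p} are all optimal.

\begin{thm}\label{thm:lower}
Let $\mu$ be admissible and $\Delta$-separated.
\begin{itemize}
\item[(i)] For every choice of $\la$ and $\ga$, even one depending on the data, $\E[\Err_N]\ge\sigma^2/N$.
\item[(ii)] There exist $c>0$ and $C<\infty$ such that, for all $N$, $\la$ and $\ga$,
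\[
\E\int|u_N(x)-x|^2\,\dif\mu_N(x)\le C\left(N^{-c}+\la\e^{-c\ga/\Gamma_N}\right).
\]
In particular, if $\la$ is fixed, $N\to\infty$ and $\ga/\Gamma_N\to\infty$, then $\Err_N\to\sigma^2$ in probability.
\item[(iii)] Suppose that the density is uniformly continuous on each cluster, and fix $\la<\la_*$. There exists $c>0$ such that, whenever $N\to\infty$ and $\ga\to\infty$, we have $\P(\Err_N\ge c)\to1$ and $\P(u_N\text{ is fused})\to0$.
\item[(iv)] For each fixed $\la$, there exist $c>0$ and $C<\infty$ such that, for all $N$ and all $\ga\ge C$,
\[
\P(u_N\text{ is not fused})\ge c\exp\left(-CN(\ga^{-1}\log\ga)^d\right).
\]
\end{itemize}
\end{thm}

By (ii), if $\ga=\kappa\Gamma_N$, then the error can tend to zero only if $\la\ge C^{-1}\sigma^2\e^{c\kappa}$. So the exponential dependence on $\kappa$ in case (A) is necessary as well. We do not determine the exact threshold in $\la$ when $\ga/\Gamma_N$ has a positive finite limit.

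A mean-square bound survives when the closures of the clusters meet.

\begin{thm}\label{thm:touch}
Let $\mu$ be admissible, and let $(\la_0,\kappa)$ be as in \textup{(A)} or \textup{(B)}. There exists $C<\infty$ such that, for all $N\ge3$, $\la\ge\la_0$ and $C\le\ga\le\kappa\Gamma_N$,
\[
\E[\Err_N]\le C\left(\frac1N+\la W_\ga\right),\qquad
W_\ga:=\sum_{\ell\ne\ell'}\iint_{U_\ell\times U_{\ell'}}w(x-y)\,\dif\mu(x)\,\dif\mu(y).
\]
The constants can be kept fixed when the clusters are translated separately, as long as they remain disjoint and inside a fixed ball. For the uniform measure on two disjoint open unit balls, $W_\ga\le C\ga^{-(d-1)/2}$.
\end{thm}

For the uniform measure on $L$ disjoint unit balls, Remark~\ref{rem:balls} gives the explicit bounds
\begin{equation}\label{eq:balls}
\frac{2L}{(d+2)\,d!}\le\la_*\le\frac{2L}{(d+1)\,d!}.
\end{equation}
Formula \eqref{eq:lastar} is a dual form of the divergence problem used in \cite[Section~5]{DM22} for the limit $\ga=\infty$. That limit is written there with a multiple of the Frobenius norm in place of $\Phi$. The two norms agree on matrices of rank one, but not on the identity when $d\ge2$. The distinction has no effect on \eqref{eq:DM}, but it matters for the value of the threshold.

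The proof of \eqref{eq:DM} compares minimal values of functionals, so that each approximation error appears in the final bound. We prove instead that, with high probability and for some $\la_1<\la_0$,
\[
2\int_{U_\ell}(x-\bar X_\ell)\cdot v\,\dif\mu_N\le\la_1\iint_{U_\ell^2}w(x-y)|v(x)-v(y)|\,\dif\mu_N\,\dif\mu_N\qquad\text{for every }v.
\]
Both sides are homogeneous of degree one in $v$. Approximation errors therefore only perturb $\la_1$, and do not affect the minimizer at all.

To prove this inequality, we divide a cluster into cells of size about $\ga^{-1}$. When $\ga$ is of order $N^{1/d}$, a positive fraction of the cells are empty, and the $\infty$-Wasserstein distance between $\mu_N$ and $\mu$ is much larger than $\ga^{-1}$. We split the boundary of each level set of the cell averages of $v$ into connected contours. By a Peierls argument, a large contour runs mostly through well-populated cells. A small contour may not, but it encloses so little volume that it can be erased. The cost of erasing it is paid by the tail of the weight, at distances of order $\ga^{-1}\log\ga$, where the data are evenly spread. This reduces the problem to a deterministic inequality, with almost no loss in the constant when $\kappa$ is small.

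\subsection{Outline of the paper}
Section~\ref{sec:basic} gives a criterion for fusion. Section~\ref{sec:cont} contains the deterministic inequalities, and Section~\ref{sec:contours} the procedure that erases small contours. Section~\ref{sec:comp} compares the discrete and continuous fusion terms. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, and the remaining results in Section~\ref{sec:proof}.

The constants $c,C\in(0,\infty)$ may change from line to line. They never depend on $N$, on $\ga$, on the sample or on the functions being estimated, and they depend on $\la$ only where $\la$ is said to be fixed. ``For large $\ga$'' means for $\ga\ge C$.

\section{Basic properties of the minimizer}\label{sec:basic}

We write $M:=\diam\supp\mu$, and $\|\cdot\|$ for the norm of $L^2(\mu_N)$. We define $T_U$ in the same way as $T$, with the integral restricted to $U\times U$. Let $u^\circ$ and $u_*$ be the functions equal on $U_\ell$ to $\bar X_\ell$ and $\bar x_\ell$ respectively. Then $\Err_N=\|u_N-u_*\|^2$. Conditioning on the cluster to which each datapoint belongs gives
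\begin{equation}\label{eq:oracle}
\E\|u^\circ-u_*\|^2=\frac1N\sum_{\ell=1}^L\sigma_\ell^2\,\P(\mu_N(U_\ell)>0).
\end{equation}
Projecting onto the convex hull of the data does not increase $J$, so $u_N$ takes its values in this hull. In particular, $|u_N-u_*|$, $|u_N-u^\circ|$ and $|u_N(x)-x|$ are at most $M$. Since $T$ is a seminorm, letting $t\downarrow0$ in $J(u_N+tv)\ge J(u_N)$ yields
\begin{equation}\label{eq:first}
2\int(x-u_N(x))\cdot v(x)\,\dif\mu_N(x)\le\la T(v)\qquad\text{for every }v.
\end{equation}

Our criterion for fusion involves two inequalities, with constants $\Lambda,\la_1>0$:
\begin{align}
\int_{U_\ell}|v|\,\dif\mu_N&\le\Lambda\,T_{U_\ell}(v)&&\text{for all $\ell$ and all $v$ with }\int_{U_\ell}v\,\dif\mu_N=0,\label{eq:poinc}\\
2\int_{U_\ell}(x-\bar X_\ell)\cdot v\,\dif\mu_N&\le\la_1T_{U_\ell}(v)&&\text{for all $\ell$ and all $v$}.\label{eq:key}
\end{align}

\begin{prop}\label{prop:fusion}
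Let $\mu$ be $\Delta$-separated, and set $\eta:=\ga^{d+1}\e^{-\ga\Delta}$.
\begin{itemize}
\item[(a)] If \eqref{eq:poinc} and \eqref{eq:key} hold and $\la(1-2\Lambda\eta)\ge\la_1$, then $u_N$ is fused.
\item[(b)] Whenever $u_N$ is fused, $|u_N-u^\circ|\le\la\eta$ at every datapoint.
\end{itemize}
\end{prop}

\begin{proof}
Write $u_N=\bar u+v$, where on each cluster $\bar u$ is constant and $v$ has $\mu_N$-mean zero. Then
\[
\|u_N-x\|^2=\|\bar u-x\|^2+\|v\|^2-2\sum_\ell\int_{U_\ell}(x-\bar X_\ell)\cdot v\,\dif\mu_N.
\]
The weight between points of different clusters is at most $\eta$, so
\[
T(u_N)\ge T(\bar u)+\sum_\ell T_{U_\ell}(v)-2\eta\int|v|\,\dif\mu_N.
\]
Under the assumptions of (a), it follows that
\[
0\ge J(u_N)-J(\bar u)\ge\|v\|^2+\big(\la(1-2\Lambda\eta)-\la_1\big)\sum_\ell T_{U_\ell}(v)\ge\|v\|^2.
\]
Hence $v=0$. For (b), let $y_\ell$ be the value of $u_N$ on $U_\ell$, and let $\xi$ be a unit vector. Applying \eqref{eq:first} to $\xi\one_{U_\ell}$ gives $2\mu_N(U_\ell)(\bar X_\ell-y_\ell)\cdot\xi\le2\la\eta\,\mu_N(U_\ell)$.
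\end{proof}

\section{Inequalities for the continuous fusion term}\label{sec:cont}

In this section and in Section~\ref{sec:comp}, we fix a cluster $U$, with $\mu$-centroid $\bar x$. Since $\partial U$ is Lipschitz, there are open sets $O_1,\ldots,O_I$, functions $\theta_i\in C_c^\infty(O_i;[0,1])$ with $\sum_i\theta_i=1$ on $\overline U$, and constants $\beta\ge1$ and $s_0>0$ with the following properties.
\begin{itemize}
\item[(G1)] There is a bijection $\Psi_i:(0,1)^d\to Q_i:=O_i\cap U$ such that $\Psi_i$ and $\Psi_i^{-1}$ are $\beta$-Lipschitz.
\item[(G2)] There is an open ball $B_i\subseteq B(0,1)$ such that $x+sB_i\subseteq U$ for all $x\in U\cap\supp\theta_i$ and $0<s\le s_0$.
\end{itemize}
Near a boundary point at which $U$ is given in suitable coordinates by $x_d<\varphi(x')$, one takes $O_i=\{|x'|_\infty<h,\ |x_d-\varphi(x')|<h\}$ with $h$ small, and a small ball $B_i$ centered at $(0,\ldots,0,-\frac12)$. Near an interior point one takes a cube.

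For $R>0$ and $G\in L^1(U;\R^d)$, we define
\[
F_R(G):=\iint_{U^2}\one_{\{|x-y|\le R/\ga\}}\,w(x-y)|G(x)-G(y)|\,\dif\mu(x)\,\dif\mu(y).
\]
Part (a) of the next proposition is a case of Ponce's inequality \cite{Pon04}, and the smoothing argument is in the spirit of \cite{BBM01,GS16}. We give a proof because we need the sharp constant in (b) for vector-valued functions.

\begin{prop}\label{prop:cont}
\textup{(a)} There exists $C_{\mathrm P}<\infty$ such that, for large $\ga$ and every $G$ with $\int_UG\,\dif x=0$,
\[
\int_U|G|\,\dif\mu\le C_{\mathrm P}F_1(G).
\]
\textup{(b)} Suppose that $\rho$ is uniformly continuous on $U$, and let $\la'>\la_*$. There exists $R\ge1$ such that, for large $\ga$ and every $G$,
\[
2\int_U(x-\bar x)\cdot G\,\dif\mu\le\la'F_R(G).
\]
\end{prop}

\begin{proof}
For (a) we may replace $\rho$ by a constant, so we assume throughout that $\rho$ is uniformly continuous on $U$. Both sides of (b) are unchanged when a constant is added to $G$, so we also assume that $\int_UG\,\dif x=0$. Fix $R\ge1$, $s\in(0,s_0]$, and probability densities $\zeta_i\in C_c^\infty(B_i)$. Extend $G$ by zero, and define the smooth functions
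\[
G_i(x):=\int G(x+sy)\zeta_i(y)\,\dif y,\qquad V:=\sum_i\theta_iG_i.
\]
In this proof, constants depend on $s$ or $R$ only where indicated, and $\ga$ is large depending on $s$ and $R$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:GiG}
\int_{U\cap\supp\theta_i}|G_i-G|\,\dif x\le CsF_1(G),\qquad\text{and hence}\qquad\|V-G\|_{L^1(U)}\le CsF_1(G).
\end{equation}
Let $k:=\lceil s\ga\rceil\le2s\ga$. For $x\in U\cap\supp\theta_i$ and $y\in B_i$, the points $x+jsy/k$, $0\le j\le k$, lie in $U$ by (G2). Consecutive ones are at distance at most $1/\ga$. By the triangle inequality, the first integral in \eqref{eq:GiG} is at most
\begin{multline*}
k\int\zeta_i(y)\int_{U\cap(U-sy/k)}|G(x+sy/k)-G(x)|\,\dif x\,\dif y\\
\le Ck(k/s)^d\iint_{U^2}\one_{\{|x-x'|\le1/\ga\}}|G(x)-G(x')|\,\dif x\,\dif x'\le CsF_1(G).
\end{multline*}

\emph{Step 2.} In polar coordinates, $\int_{|z|\le R}\e^{-|z|}|Az|\,\dif z=\chi_R\Phi(A)$, where $\chi_R\in(0,1)$ does not depend on $A$ and tends to $1$ as $R\to\infty$. We show that
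\begin{equation}\label{eq:DV}
\chi_R\int_U\Phi(DV)\rho^2\,\dif x\le(1+\tau(s))F_R(G)+\frac{C_{s,R}}\ga\|G\|_{L^1(U)},
\end{equation}
for a function $\tau$, independent of $R$, $\ga$ and $G$, with $\tau(s)\to0$ as $s\to0$.

On $U$ we have $DV=\sum_i\theta_iDG_i+\sum_i(G_i-G)\otimes\nabla\theta_i$. By \eqref{eq:GiG}, the second sum contributes at most $CsF_R(G)$. Since $\|D^2G_i\|_\infty\le C_s\|G\|_{L^1(U)}$, Taylor's formula gives, for $|z|\le R$,
\begin{equation}\label{eq:taylor}
|DG_i(x)z|\le\ga\int|G(x'')-G(x')|\zeta_i(y)\,\dif y+\frac{C_{s,R}}\ga\|G\|_{L^1(U)},
\end{equation}
where $x':=x+sy$ and $x'':=x'+z/\ga$. If $x\in U\cap\supp\theta_i$, $y\in\supp\zeta_i$ and $\ga$ is large, then $x'$ and $x''$ belong to $x+sB_i\subseteq U\cap B(x,s)$. By uniform continuity,
\[
\theta_i(x)\rho(x)^2\le(\theta_i(x')+\tau'(s))\rho(x')\rho(x''),
\]
where $\tau'(s)\to0$ as $s\to0$. Multiply \eqref{eq:taylor} by $\theta_i(x)\rho(x)^2\e^{-|z|}$, integrate over $x\in U$ and $|z|\le R$, and change variables from $(x,z)$ to $(x',x'')$ at fixed $y$. After summation over $i$, the main term is at most $(1+I\tau'(s))F_R(G)$. This proves \eqref{eq:DV}.

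\emph{Step 3.} Take $R=1$ and $s=s_0$. Since $G$ has mean zero, the Poincar\'e inequality in $W^{1,1}(U)$ gives
\[
\|G\|_{L^1(U)}\le2\|G-V\|_{L^1(U)}+C\|DV\|_{L^1(U)}\le CF_1(G)+C\ga^{-1}\|G\|_{L^1(U)}.
\]
This implies (a). For general $R$ and $s$, we combine \eqref{eq:lastar}, \eqref{eq:GiG}, \eqref{eq:DV} and (a) to get
\[
2\int_U(x-\bar x)\cdot G\,\dif\mu\le\left[\frac{\la_*}{\chi_R}\left(1+\tau(s)+\frac{C_{s,R}}\ga\right)+Cs\right]F_R(G).
\]
Choosing $R$ large, then $s$ small, and then $\ga$ large yields (b).
\end{proof}

\begin{rem}\label{rem:balls}
We verify \eqref{eq:balls}. Let $U$ be the unit ball and $\rho=1/(L|U|)$. Writing $\langle\cdot\rangle$ for the average over unit vectors $\xi$, we have $\rho\,\Phi(A)=L^{-1}d\,d!\,\langle|A\xi|\rangle$. The lower bound follows by taking $V(x)=x$, since $|x|^2$ has mean $d/(d+2)$ on $U$. For the upper bound, let $\psi(x):=(\mathrm{Id}-x\otimes x)/(d+1)$. Then $\operatorname{div}\psi=-x$, and $\psi(x)x=0$ on $\partial U$. Integrating by parts,
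\[
\int_Ux\cdot V\,\dif x=d\int_U\langle\psi\xi\cdot(DV)\xi\rangle\,\dif x\le\frac d{d+1}\int_U\langle|(DV)\xi|\rangle\,\dif x.
\]
\end{rem}

\section{Erasing small contours}\label{sec:contours}

In this section $d\ge2$. Let $n,K\ge1$ be integers, and let $\LL:=\{1,\ldots,n\}^d$. We write $a\sim b$ if $0<|a-b|_\infty\le K$, and connectedness refers to this adjacency. Every site has at most $D_K:=(2K+1)^d$ neighbors. For a function $f$ on $\LL$, we set
\[
|\nabla f|(a):=\sum_{b\sim a}|f(a)-f(b)|.
\]
We call $\cB\subseteq\LL$ \emph{$(\delta,m)$-sparse} if $|S\cap\cB|\le\delta|S|$ for every connected set $S$ with $|S|\ge m$.

For $A\subseteq\LL$, let $\partial A$ be the set of nearest-neighbor edges between $A$ and $\LL\setminus A$. The edge-isoperimetric inequality of Bollob\'as and Leader \cite{BL91} implies that $|\partial A|\ge|A|^{1-1/d}$ if $|A|\le n^d/2$. In particular,
\begin{equation}\label{eq:iso}
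|A|\le|\partial A|^2\qquad\text{if }|A|\le n^d/2.
\end{equation}

Treating large boundaries by a Peierls argument and small ones separately is familiar from the isoperimetry of percolation clusters, see for instance \cite{MR04}. The operation below also resembles the area filters of image analysis \cite{Vin93}. It increases no individual increment, which is why it will preserve sharp constants for vector-valued functions.

\begin{prop}\label{prop:erase}
For every $m\ge1$ and $f:\LL\to\R^d$, there exists $g:\LL\to\R^d$ such that
\begin{align}
|g(a)-g(b)|&\le|f(a)-f(b)|\qquad\text{whenever }a\sim b,\label{eq:er1}\\
\sum_{\LL}|f-g|&\le d^{3/2}m\sum_{\LL}|\nabla f|,\label{eq:er2}\\
\sum_{\cB}|\nabla g|&\le\sqrt d\,\delta D_K\sum_{\LL}|\nabla g|\qquad\text{for every $(\delta,m)$-sparse set }\cB.\label{eq:er3}
\end{align}
\end{prop}

\begin{proof}
We prove the result for real-valued functions, with the constants $dm$ and $\delta D_K$. Applying it to each coordinate then costs a factor $\sqrt d$ in \eqref{eq:er2} and \eqref{eq:er3}, and nothing in \eqref{eq:er1}.

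\emph{Step 1.} Suppose that $f$ takes values in $\{0,1\}$. We call \emph{contours} the connected components of $\{|\nabla f|>0\}$. We show that, for each contour $S$, there is an integer-valued function $f_S$ with
\begin{equation}\label{eq:fS}
f_S(b)-f_S(a)=(f(b)-f(a))\one_{\{a\in S\}}\qquad\text{whenever }a\sim b.
\end{equation}
Denote the right side by $\omega(a,b)$. Consider a clique, that is, a set of pairwise adjacent sites. Either $f$ is constant on it, or all of its sites lie in a single contour. So on each clique, $\omega$ either vanishes or coincides with the increments of $f$. In particular, $\omega$ is antisymmetric and sums to zero around every unit square. The unit squares generate all nearest-neighbor cycles of $\LL$, so there is an integer-valued $f_S$ satisfying \eqref{eq:fS} for nearest neighbors. For general $a\sim b$, the rectangular box spanned by $a$ and $b$ is a clique. Summing along a nearest-neighbor path inside it gives \eqref{eq:fS}.

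\emph{Step 2.} We prove the result for $\{0,1\}$-valued $f$. Subtract an integer from $f_S$ so that $0$ is a median. Let $P_S$ be the number of nearest-neighbor edges across which $f_S$ changes. Such edges have both endpoints in $S$, so $P_S\le d|S|$ and $P_S\le\sum_S|\nabla f|$. The sets $\{f_S\ge j\}$ and $\{f_S\le-j\}$, for $j\ge1$, have at most $n^d/2$ elements each, and the sizes of their boundaries add up to $P_S$. By \eqref{eq:iso},
\[
\sum_{\LL}|f_S|\le P_S^2\le d|S|\sum_S|\nabla f|.
\]
Therefore $g:=f-\sum_{S:|S|<m}f_S$ satisfies \eqref{eq:er2}. Let $Z$ be the union of the contours with at least $m$ sites. By \eqref{eq:fS},
\begin{equation}\label{eq:ginc}
g(b)-g(a)=(f(b)-f(a))\one_{\{a\in Z\}}\qquad\text{whenever }a\sim b.
\end{equation}
This gives \eqref{eq:er1}. It also shows that $\one_Z\le|\nabla g|\le D_K\one_Z$. Since $|Z\cap\cB|\le\delta|Z|$, we obtain \eqref{eq:er3}.

\emph{Step 3.} Write a real-valued $f$ as $\min f+\sum_jt_jf_j$, where $t_j>0$ and the $f_j$ are indicators of superlevel sets of $f$. Let $g_j$ be associated with $f_j$ by Step~2, and set $g:=\min f+\sum_jt_jg_j$. If $a\sim b$ and $f(b)\ge f(a)$, then $0\le g_j(b)-g_j(a)\le f_j(b)-f_j(a)$ for every $j$, by \eqref{eq:ginc}. Hence \eqref{eq:er1} holds, $|\nabla f|=\sum_jt_j|\nabla f_j|$, and $|\nabla g|=\sum_jt_j|\nabla g_j|$. The other two estimates follow by summation.
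\end{proof}

\section{Comparison of the discrete and continuous fusion terms}\label{sec:comp}

We return to the cluster $U$, in any dimension $d\ge1$. For large $\ga$, set
\[
r:=\frac{\log\ga}{16\ga},\qquad\text{so that}\qquad w(z)\ge\ga^{d+3/4}\quad\text{for }|z|\le4r.
\]
Let $\cP$ be the Voronoi partition of $U$ associated with a maximal $(r/2)$-separated subset of $U$. Each $P\in\cP$ has diameter at most $r$, and $\mu(P)\ge cr^d$ by (G2). Given a function $v$ on the dataset, we denote by $\hat v$ the function equal on each $P\in\cP$ to the $\mu_N$-average of $v$ over $P$. It is well defined when \eqref{eq:coarse} below holds.

\begin{prop}\label{prop:comp}
There exists $C_1<\infty$, depending only on $U$, such that the following holds. For every $\eps\in(0,\frac12]$ and $H\ge1$, there exists $\kappa_0>0$ such that, for every $t>0$, there are constants $c,C$ with this property. If $C\le\ga\le\kappa_0t\Gamma_N$, then outside an event of probability at most $p_{N,\ga}$, as defined in \eqref{eq:p}, we have
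\begin{equation}\label{eq:coarse}
|\mu_N(P)-\mu(P)|\le\eps\mu(P)\qquad\text{for all }P\in\cP,
\end{equation}
and for every $v$ there exists $G\in L^1(U;\R^d)$ satisfying
\begin{gather}
\int_U|v-\hat v|\,\dif\mu_N+\int_U|G-\hat v|\,\dif\mu\le C\ga^{-1/2}\,T_U(v),\label{eq:close}\\
F_{Ht}(G)\le\Theta\,T_U(v),\qquad\text{where}\quad\Theta:=\frac{\e^{C_1t}+2\eps\,\e^{C_1Ht}}{(1-\eps)^2}.\label{eq:energy}
\end{gather}
\end{prop}

\begin{proof}
In Steps~1 to~4, we fix $i\in\{1,\ldots,I\}$ and work in $Q_i$.

\emph{Step 1.} We divide $Q_i$ into cells. Let
\[
n:=\lceil\ga/t\rceil\le2\ga/t,\qquad K:=\lceil2\beta H\rceil+1,\qquad C_1:=5\beta^2\sqrt d.
\]
Partition $(0,1)^d$ into $n^d$ cubes of side $1/n$, and let $(q_a)_{a\in\LL}$ be their images under $\Psi_i$. We use the adjacency $\sim$ of Section~\ref{sec:contours}, also when $d=1$. By (G1), each cell has diameter at most $C_1t/(2\ga)$. Moreover, for $x\in q_a$ and $y\in q_b$,
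\begin{equation}\label{eq:range}
|x-y|\le Ht/\ga\quad\Longrightarrow\quad a=b\text{ or }a\sim b\quad\Longrightarrow\quad|x-y|\le C_1Ht/\ga.
\end{equation}
With $\alpha:=\rho_-(\beta n)^{-d}$ and $C_2:=\beta^{2d}\rho_+/\rho_-$, we have $\alpha\le\mu(q_a)\le C_2\alpha$. Note that $\alpha\ge c\ga^{-d}$, and that the assumption $\ga\le\kappa_0t\Gamma_N$ gives
\begin{equation}\label{eq:Nalpha}
N\alpha\ge\rho_-(2\beta\kappa_0)^{-d}\,N\Gamma_N^{-d}.
\end{equation}
We call a site $a$ \emph{bad} if $\mu_N(q_a)<(1-\eps)\mu(q_a)$, and \emph{good} otherwise. Let $\cB$ be the set of bad sites, and put
\[
\delta:=\frac{\eps}{4\sqrt d\,I\,D_KC_2^2},\qquad m:=\ga^{1/6}.
\]

\emph{Step 2.} We show that, outside an event of probability at most $p_{N,\ga}$, property \eqref{eq:coarse} holds, and $\cB$ is $(\delta,m)$-sparse if $d\ge2$ and empty if $d=1$. We use the Chernoff bounds
\[
\P\big(\mu_N(A)<(1-\eps)\mu(A)\big)\le\e^{-\eps^2N\mu(A)/2},\qquad
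\P\big(\mu_N(A)>(1+\eps)\mu(A)\big)\le\e^{-\eps^2N\mu(A)/3}.
\]
They show that \eqref{eq:coarse} fails with probability at most
\begin{equation}\label{eq:pcoarse}
C\ga^d\exp\left(-cN(\ga^{-1}\log\ga)^d\right).
\end{equation}
If $d\ge2$, then $N\ga^{-d}\ge c$, so for large $\ga$ the factor $\ga^d$ is absorbed by halving the constant in the exponent. If $d=1$, then $N/\ga\ge c\log N$, so \eqref{eq:pcoarse} is at most $CN^{1-c\log\ga}\le CN^{-2}$ for large $\ga$.

Applying the first Chernoff bound to a union of cells, we see that $j$ given sites are all bad with probability at most $\e^{-\eps^2N\alpha j/2}$. If $d=1$, we use \eqref{eq:Nalpha} to choose $\kappa_0$ so that $\eps^2N\alpha/2\ge3\log N$. Then $\P(\cB\ne\emptyset)\le nN^{-3}\le CN^{-2}$.

If $d\ge2$, we choose $\kappa_0$ so that $\e^{\eps^2\delta N\alpha/4}\ge2D_K^2$. A connected set of $j$ sites is the range of a walk with $2(j-1)$ steps, so there are at most $n^dD_K^{2j}$ such sets. Each has $2^j$ subsets. The probability that $\cB$ is not $(\delta,m)$-sparse is therefore at most
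\[
n^d\sum_{j\ge m}(2D_K^2)^j\e^{-\eps^2\delta N\alpha j/2}\le2n^d\e^{-\eps^2\delta N\alpha m/4}\le C\ga^d\exp\left(-cN\ga^{-d+1/6}\right),
\]
which is bounded by an expression of the form \eqref{eq:pcoarse}. In both cases, $\kappa_0$ does not depend on $t$. From now on we assume that the properties just established hold for every $i$.

\emph{Step 3.} Given $v$, we construct a function $g_i$ on $Q_i$ that is close to $\hat v$. Define
\[
\Omega(x):=\ga^{2d}\iint_{(U\cap\overline B(x,2r))^2}|v(y)-v(y')|\,\dif\mu_N(y)\,\dif\mu_N(y').
\]
By Fubini's theorem and the lower bound on $w$,
\begin{equation}\label{eq:Omega}
\int_U\Omega\,\dif x\le C\ga^{2d}r^d\ga^{-d-3/4}\,T_U(v)\le C\ga^{-2/3}\,T_U(v).
\end{equation}
Similarly, since $\mu_N(P)\ge c\ga^{-d}$ for $P\in\cP$,
\begin{equation}\label{eq:vvhat}
\int_U|v-\hat v|\,\dif\mu_N\le\sum_{P\in\cP}\frac1{\mu_N(P)}\iint_{P^2}|v(y)-v(y')|\,\dif\mu_N\,\dif\mu_N\le C\ga^{-3/4}\,T_U(v).
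\end{equation}

If $a$ is good, let $f(a)$ be the $\mu_N$-average of $v$ over $q_a$. If $a$ is bad, let $f(a)$ be its average over some $P\in\cP$ that meets $q_a$. Take $\ga$ so large that $C_1Ht/\ga\le r$, and let $x\in q_a$. By \eqref{eq:range}, each of the vectors $\hat v(x)$, $f(a)$ and $f(b)$, for $b\sim a$, is the average of $v$ over a subset of $U\cap\overline B(x,2r)$ of $\mu_N$-measure at least $c\ga^{-d}$. Any two such averages differ by at most $C\Omega(x)$. Thus
\begin{equation}\label{eq:fOmega}
|f(a)-\hat v(x)|+|\nabla f|(a)\le C\Omega(x)\qquad\text{for }x\in q_a.
\end{equation}
Let $g$ be given by Proposition~\ref{prop:erase} if $d\ge2$, and let $g:=f$ if $d=1$. In both cases \eqref{eq:er1}--\eqref{eq:er3} hold for our set $\cB$. Define $g_i:=g(a)$ on $q_a$. The cells have comparable volumes, so \eqref{eq:er2}, \eqref{eq:fOmega} and \eqref{eq:Omega} give
\begin{equation}\label{eq:givhat}
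\int_{Q_i}|g_i-\hat v|\,\dif x\le Cm\int_U\Omega\,\dif x\le C\ga^{-1/2}\,T_U(v).
\end{equation}

\emph{Step 4.} We show that
\begin{multline}\label{eq:local}
(1-\eps)^2\iint_{Q_i^2}\one_{\{|x-y|\le Ht/\ga\}}\,\theta_i(x)w(x-y)|g_i(x)-g_i(y)|\,\dif\mu\,\dif\mu\\
\le\e^{C_1t}\iint_{U^2}\Big(\theta_i(x)+\frac C\ga\Big)w(x-y)|v(x)-v(y)|\,\dif\mu_N\,\dif\mu_N+\frac\eps I\,\e^{C_1Ht}\,T_U(v).
\end{multline}
By \eqref{eq:range}, only the sets $q_a\times q_b$ with $a\sim b$ contribute to the left side. If $a\sim b$ are both good, then \eqref{eq:er1} and Jensen's inequality give
\begin{equation}\label{eq:goodpair}
(1-\eps)^2\mu(q_a)\mu(q_b)|g(a)-g(b)|\le\iint_{q_a\times q_b}|v(x)-v(y)|\,\dif\mu_N\,\dif\mu_N.
\end{equation}
On $q_a\times q_b$, the weight varies by a factor of at most $\e^{C_1t}$, and $\theta_i(x)$ varies by at most $C/\ga$. Hence the pairs of good sites contribute at most the first term on the right side of \eqref{eq:local}.

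Let $\Sigma$ be the sum of $|g(a)-g(b)|$ over ordered adjacent pairs of good sites, and let $\Sigma'$ be the sum over all other ordered adjacent pairs. By \eqref{eq:er3} and the choice of $\delta$,
\[
\Sigma'\le2\sum_{\cB}|\nabla g|\le\frac{\eps}{2IC_2^2}(\Sigma+\Sigma'),\qquad\text{and so}\qquad\Sigma'\le\frac{\eps}{IC_2^2}\,\Sigma.
\]
The remaining pairs therefore contribute at most
\[
(1-\eps)^2\ga^{d+1}(C_2\alpha)^2\,\Sigma'\le\frac\eps I(1-\eps)^2\ga^{d+1}\alpha^2\,\Sigma\le\frac\eps I\,\e^{C_1Ht}\,T_U(v),
\]
where the last inequality uses \eqref{eq:goodpair} and \eqref{eq:range}. This proves \eqref{eq:local}.

\emph{Step 5.} We assemble the pieces. Extend $g_i$ by $\hat v$ on $U\setminus Q_i$, and set $G:=\sum_i\theta_ig_i$. Then \eqref{eq:close} follows from \eqref{eq:vvhat} and \eqref{eq:givhat}. For $x,y\in U$,
\[
G(x)-G(y)=\sum_i\theta_i(x)\big(g_i(x)-g_i(y)\big)+\sum_i\big(\theta_i(x)-\theta_i(y)\big)\big(g_i(y)-\hat v(y)\big).
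\]
The $\theta_i$ are Lipschitz, and $\int w(z)|z|\,\dif z$ does not depend on $\ga$. By \eqref{eq:givhat}, the second sum thus contributes at most $C\ga^{-1/2}T_U(v)$ to $F_{Ht}(G)$. For large $\ga$, the conditions $\theta_i(x)>0$ and $|x-y|\le Ht/\ga$ imply that $x,y\in Q_i$, so the first sum is controlled by \eqref{eq:local}. We conclude that
\[
F_{Ht}(G)\le\left(\frac{\e^{C_1t}+\eps\,\e^{C_1Ht}}{(1-\eps)^2}+C\ga^{-1/2}\right)T_U(v),
\]
which gives \eqref{eq:energy} for large $\ga$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part} (i). Taking $v$ constant in \eqref{eq:first} shows that $\int u_N\,\dif\mu_N=\int x\,\dif\mu_N$. By Jensen's inequality,
\[
\Err_N\ge\Big|\frac1N\sum_{n=1}^N\big(X_n-u_*(X_n)\big)\Big|^2.
\]
The summands are independent and centered, with second moment $\sigma^2$.

\emph{Part} (ii), $d\ge2$. We have $\|u_N-x\|^2\le J(v)$ for every $v$, so it suffices to construct a competitor. Define $s$ by $N\rho_+|B(0,s)|=\frac12$, and join two datapoints if their distance is at most $s$. Let $v(X_n)$ be the datapoint of lowest index in the connected component of $X_n$. Given $X_n$, the expected number of self-avoiding paths of length $j$ starting at $X_n$ is at most $2^{-j}$. Summing over $j\ge1$ gives $\E|v(X_n)-X_n|\le s$, and thus $\E\|v-x\|^2\le Ms$.

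If $v(X_m)\ne v(X_n)$, then $|X_m-X_n|>s$, and no path from one of these two points visits the other. Counting such paths in the same way, conditionally on both points, we obtain
\[
\E\big[\,|v(X_m)-v(X_n)|\ \big|\ X_m,X_n\big]\le\big(|X_m-X_n|+2s\big)\one_{\{|X_m-X_n|>s\}}.
\]
Therefore
\[
\E[T(v)]\le3\rho_+\int_{|z|>\ga s}|z|\e^{-|z|}\,\dif z\le C\e^{-\ga s/2}.
\]
Since $s$ is a constant multiple of $1/\Gamma_N$, the claimed bound follows.

\emph{Part} (ii), $d=1$. Let $s:=(\log N)/(8\rho_+N)$. Divide the line into intervals of length $s$, and group them into blocks of $\lceil N^{3/4}\rceil$ consecutive intervals. We keep the $O(N^{1/4})$ blocks that meet the convex hull of $\supp\mu$, and one more on each side. An interval contains no datapoint with probability at least $(1-\rho_+s)^N\ge N^{-1/4}$, and these events have pairwise nonpositive correlations. By Chebyshev's inequality, a given block has no empty interval with probability at most $N^{-1/2}$. Using also a Chernoff bound, we find that outside an event of probability $CN^{-1/4}$, every block has an empty interval and every interval has $\mu_N$-measure at most $Cs$.

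When this holds, choose in each block the midpoint of an empty interval. Call these points $t_1<t_2<\cdots$, and set $v:=t_k$ on $[t_k,t_{k+1})$. Then $|v(x)-x|\le CN^{-1/4}\log N$ on the dataset. For each $k$,
\begin{align*}
T(\one_{[t_k,\infty)})&=2\ga^2\int_{x<t_k}\e^{-\ga(t_k-x)}\,\dif\mu_N(x)\int_{y>t_k}\e^{-\ga(y-t_k)}\,\dif\mu_N(y)\\
&\le C\Big(\ga s\sum_{j\ge0}\e^{-(j+1/2)\ga s}\Big)^2\le C\e^{-\ga s/2}.
\end{align*}
The jumps of $v$ add up to at most $C$, so $T(v)\le C\e^{-\ga s/2}$. On the exceptional event we use $\|u_N-x\|\le M$. This proves the bound for $d=1$.

In every dimension, the last assertion of (ii) follows because $\|x-u_*\|^2\to\sigma^2$ by the law of large numbers.

\emph{Part} (iii). By passing to subsequences and using (ii), we may assume that $\ga/\Gamma_N$ is bounded. Since $\la<\la_*$, there are $\ell$ and a smooth $V$ such that
\[
c_0:=2\int_{U_\ell}(x-\bar x_\ell)\cdot V\,\dif\mu-\la\int_{U_\ell}\Phi(DV)\rho^2\,\dif x>0.
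\]
The function $v:=V\one_{U_\ell}$ is Lipschitz on the union of the clusters, because they are separated. On this union, $h(x,y):=w(x-y)|v(x)-v(y)|$ is thus at most $C\ga^d\e^{-\ga|x-y|/2}$. The substitution $y=x+z/\ga$ and dominated convergence give
\[
\E[T(v)]=\frac{N-1}N\iint h\,\dif\mu\,\dif\mu\longrightarrow\int_{U_\ell}\Phi(DV)\rho^2\,\dif x.
\]
We also have $\int h(x,y)\,\dif\mu(y)\le C$ and $\iint h^2\,\dif\mu\,\dif\mu\le C\ga^d$. Hence the variance of $T(v)$ is at most $C(N^{-1}+\ga^dN^{-2})$, which tends to zero. By \eqref{eq:first},
\[
2\Big(\sup_{U_\ell}|V|\Big)\Err_N^{1/2}\ge2\int(u_N-u_*)\cdot v\,\dif\mu_N\ge2\int(x-u_*)\cdot v\,\dif\mu_N-\la T(v).
\]
The right side converges to $c_0$ in probability, which proves the first claim. If $u_N$ is fused, then $\Err_N^{1/2}\le\la\eta+\|u^\circ-u_*\|$ by Proposition~\ref{prop:fusion}(b). This upper bound tends to zero in probability, so the second claim follows.

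\emph{Part} (iv). Fix two disjoint closed balls of positive radius in $U_1$, and let $s:=(d+2)\ga^{-1}\log\ga$. Consider the event that $X_1$ lies in the first ball, $X_2$ lies in the second, and neither has another datapoint within distance $s$. For large $\ga$, its probability is at least $c(1-Cs^d)^N\ge c\,\e^{-2CNs^d}$. On this event, applying \eqref{eq:first} to functions supported on a single datapoint gives
\[
|u_N(X_j)-X_j|\le\la\ga^{d+1}\e^{-\ga s}=\la/\ga,\qquad j=1,2.
\]
For large $\ga$, this forces $u_N(X_1)\ne u_N(X_2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

It remains to verify the criterion of Section~\ref{sec:basic}. This does not require the clusters to be separated.

\begin{prop}\label{prop:key}
Let $\mu$ be admissible, and let $(\la_0,\kappa)$ be as in \textup{(A)} or \textup{(B)}. There exist $\la_1\in(0,\la_0)$ and constants $\Lambda,c,C$ such that, if $C\le\ga\le\kappa\Gamma_N$, then \eqref{eq:poinc} and \eqref{eq:key} hold outside an event of probability at most $p_{N,\ga}$.
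\end{prop}

\begin{proof}
It suffices to treat one cluster $U$, with centroids $\bar x$ and $\bar X$ under $\mu$ and $\mu_N$. We apply Proposition~\ref{prop:comp} with parameters $\eps,H,t$ to be chosen, such that $Ht\ge1$, and work outside its exceptional event. Given $v$, let $G$ be the associated function. Subtracting the same constant from $v$ and $G$ preserves \eqref{eq:close}, \eqref{eq:energy} and both sides of \eqref{eq:key}. We may therefore assume that $\int_UG\,\dif x=0$. Proposition~\ref{prop:cont}(a) and \eqref{eq:coarse}--\eqref{eq:energy} give, for large $\ga$,
\begin{equation}\label{eq:L1}
\int_U|\hat v|\,\dif\mu\le\big(C_{\mathrm P}\Theta+C\ga^{-1/2}\big)T_U(v),\qquad\int_U|v|\,\dif\mu_N\le2C_{\mathrm P}\Theta\,T_U(v).
\end{equation}
Subtracting the $\mu_N$-mean of $v$ at most doubles the last integral. Hence \eqref{eq:poinc} holds with $\Lambda=4C_{\mathrm P}\Theta$.

\emph{Case} (A). Take $\eps=\frac12$ and $H=1$, which determines $\kappa_0$, and then take $t=1+\kappa/\kappa_0$. Then $\kappa\le\kappa_0t$ and $\Theta=8\e^{C_1t}$. By \eqref{eq:L1}, inequality \eqref{eq:key} holds with
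\[
\la_1=4MC_{\mathrm P}\Theta=32MC_{\mathrm P}\,\e^{C_1(1+\kappa/\kappa_0)}.
\]
This is smaller than $C_0\e^{C_0\kappa}$ if $C_0$ is large enough, depending only on $\mu$.

\emph{Case} (B). Fix $\la_*<\la'<\la_1<\la_0$, and let $R$ be given by Proposition~\ref{prop:cont}(b). Choose $t\in(0,1]$ such that $\la'\e^{C_1t}<\la_1$, and set $H:=R/t$. Next choose $\eps$ so small that
\begin{equation}\label{eq:choice}
(\la'+16\eps MC_{\mathrm P})\,\Theta<\la_1.
\end{equation}
This determines $\kappa_0$, and we require $\kappa\le\kappa_0t$.

Each $P\in\cP$ has diameter at most $r$. So for large $\ga$, \eqref{eq:coarse} implies that
\[
\Big|\int_P(x-\bar x)\,\dif(\mu_N-\mu)\Big|\le(\eps M+3r)\mu(P)\le2\eps M\mu(P).
\]
Summing over $P$ and using $\mu_N(U)\ge\mu(U)/2$ gives $|\bar X-\bar x|\le4\eps M$. Consequently,
\[
\Big|\int_P(x-\bar X)\,\dif\mu_N-\int_P(x-\bar x)\,\dif\mu\Big|\le8\eps M\mu(P).
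\]
We replace $v$ by $\hat v$, apply this bound on each $P$, and then replace $\hat v$ by $G$. By \eqref{eq:close},
\[
2\int_U(x-\bar X)\cdot v\,\dif\mu_N\le2\int_U(x-\bar x)\cdot G\,\dif\mu+16\eps M\int_U|\hat v|\,\dif\mu+C\ga^{-1/2}\,T_U(v).
\]
By Proposition~\ref{prop:cont}(b), \eqref{eq:energy} and \eqref{eq:L1}, the right side is at most
\[
\big((\la'+16\eps MC_{\mathrm P})\Theta+C\ga^{-1/2}\big)\,T_U(v).
\]
In view of \eqref{eq:choice}, this proves \eqref{eq:key} for large $\ga$.
\end{proof}

We will also use that
\begin{equation}\label{eq:psmall}
p_{N,\ga}\le CN^{-2}\qquad\text{for }\e\le\ga\le\kappa\Gamma_N.
\end{equation}
For $d\ge2$, this holds because $\ga^{-1}\log\ga$ is decreasing on this range, so that $N(\ga^{-1}\log\ga)^d\ge\kappa^{-d}\big(\log(\kappa N^{1/d})\big)^d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $\eta=\ga^{d+1}\e^{-\ga\Delta}$. For large $\ga$, Proposition~\ref{prop:key} applies and $\la_0(1-2\Lambda\eta)\ge\la_1$. By Proposition~\ref{prop:fusion}, outside an event of probability at most $p_{N,\ga}$, the minimizer is fused and $|u_N-u^\circ|\le\la\eta$, for every $\la\ge\la_0$. This is the second assertion of the theorem. Together with \eqref{eq:psmall}, it gives
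\begin{equation}\label{eq:final}
\E\|u_N-u^\circ\|^2\le\la^2\eta^2+CN^{-2}.
\end{equation}
Combining this with \eqref{eq:oracle} yields \eqref{eq:main} for large $\ga$. For $1\le\ga\le C$ we have $\la\eta\ge c$, and \eqref{eq:main} follows from $\Err_N\le M^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For large $N$ we have $\eta\le C(\log N)^{d+1}N^{-2}$, so the right side of \eqref{eq:final} is $O(N^{-2})$. The limit of $N\,\E[\Err_N]$ then follows from \eqref{eq:oracle} and the triangle inequality.

With probability tending to $1$, every cluster contains a datapoint and $u_N$ is fused. In that case, $u_N$ can take the same value on two clusters $U_\ell$ and $U_{\ell'}$ only if $|\bar X_\ell-\bar X_{\ell'}|\le2\la\eta$. Condition on the cluster of each datapoint, and on the positions of all datapoints except one in $U_\ell$. The remaining point has a density bounded by $\rho_+/\mu(U_\ell)$, and the last inequality confines it to a ball of radius at most $2N\la\eta$. This has probability at most $C(N\la\eta)^d$, which tends to zero.
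\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:touch}]
Suppose that \eqref{eq:key} holds, and let $v:=u_N-u^\circ$. Dropping the interactions between different clusters, we get
\begin{align*}
J(u_N)&\ge\|u^\circ-x\|^2+\|v\|^2+\sum_\ell\Big(\la T_{U_\ell}(v)-2\int_{U_\ell}(x-\bar X_\ell)\cdot v\,\dif\mu_N\Big)\\
&\ge\|u^\circ-x\|^2+\|v\|^2.
\end{align*}
Since $J(u_N)\le J(u^\circ)$, it follows that $\|v\|^2\le\la T(u^\circ)$. Moreover, $\E[T(u^\circ)]\le MW_\ga$. The error bound now follows from Proposition~\ref{prop:key}, \eqref{eq:psmall} and \eqref{eq:oracle}. Proposition~\ref{prop:key} was proved one cluster at a time, so the relative positions of the clusters enter the constants only through an upper bound on $M$.

For two disjoint unit balls, choose coordinates in which the first is centered at $(1,0,\ldots,0)$ and the second lies in $\{y_1<0\}$. For $x$ in the first ball and $y$ in the second, we have $w(x-y)\le\ga^{d+1}\e^{-\ga|x-y|/2}\e^{-\ga x_1/2}$. The section of the first ball at height $x_1$ has radius at most $\sqrt{2x_1}$. Hence
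\[
W_\ga\le C\ga\int_0^\infty x_1^{(d-1)/2}\e^{-\ga x_1/2}\,\dif x_1\le C\ga^{-(d-1)/2}.\qedhere
\]
\end{proof}

\begin{rem}
Every lower bound on $T_U$ in Section~\ref{sec:comp} uses only pairs of points at distance at most $4r$. Theorem~\ref{thm:main}, Corollary~\ref{cor:main} and Theorem~\ref{thm:touch} therefore remain true, with the same proofs, if $w(z)$ is set to zero for $|z|>(\log\ga)/(4\ga)$. For $d\ge2$ and $\ga=N^{1/d}$, a datapoint then interacts with $O((\log N)^d)$ others on average. The corresponding number is about $N^{1/4}$ for the choice $\ga\simeq N^{3/(4d)}$ that optimizes \eqref{eq:DM}.
\end{rem}

\end{document}
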